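# Universality of the NP-divergence: Specifying statistical models by finitely many areas

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NP-divergence $|P\otimes Q-Q\otimes P|$ is twice the area of the Neyman-Pearson region of $(P,Q)$. We determine which properties of $k$ probability measures can be expressed by prescribing finitely many NP-divergences among them and finitely many auxiliary probability measures on an enlarged space. Up to Blackwell equivalence, the resulting classes of models are exactly those that are closed in Le Cam's topology. With rational prescribed values, they are exactly the effectively closed classes. For each $k$, a single system of $O(k)$ equations, in which only one value varies, produces all of them. In particular, finitely many rational areas can force two of the measures to be equivalent to a given computable Gaussian pair. In contrast, any finite list of finite values of $f$-divergences can be matched on a finite alphabet. It follows that constrained joint ranges of NP-divergences can be arbitrary compact subsets of a cube, and that the consistency of finitely many prescribed rational areas is undecidable.

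**Keywords:** NP-divergence; relative information spectrum; Neyman-Pearson region; area under the ROC curve; comparison of experiments; $f$-divergence; computability

**Mathematics Subject Classification:** 62B10, 62B15, 94A17, 03D78

## 1. Introduction

The error probabilities achievable in testing $P$ against $Q$ form a convex subset of the unit square, whose boundary was found by Neyman and Pearson [1]. Blackwell [2] showed that this region determines the pair for all decision purposes, and that for $k$ hypotheses the same role is played by a probability measure on a simplex. These invariants are infinite-dimensional, so in practice they are replaced by scalars: total variation distance, relative entropy, Chernoff information, or the area under the receiver operating characteristic (ROC) [3].

Verdú [4] developed the binary theory in terms of the *relative information spectra*, the distributions of the loglikelihood ratio, and introduced the NP-*divergence*

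$$S(P\,\|\,Q)=|P\otimes Q-Q\otimes P|\in[0,2]. \tag{1.1}$$

He showed that the Neyman-Pearson region has area $S/2$, so that the area under the optimal ROC curve is $1/2+S/4$. He also showed that $S$ obeys the data processing inequality without being an $f$-divergence, and that its preservation characterizes sufficiency in dominated models on standard spaces.

How much of a model can finitely many such scalars capture? For $f$-divergences, Carathéodory's theorem imposes a severe limit: Finitely many finite values can always be reproduced on a finite alphabet. Reductions of this kind underlie the theory of sharp $f$-divergence inequalities [5, 6]. They also imply that no such list of values can certify that a pair is equivalent to two distinct Gaussians, however many additional probability measures are brought in for comparison.

We show that the NP-divergence is at the opposite extreme. Once auxiliary measures are allowed, the only restriction on what finitely many NP-divergences can say about $k$ probability measures is the one imposed by continuity. If the values are rational, the only further restriction is the one imposed by computability. In particular, every model with $k$ hypotheses is equivalent to part of a model with $O(k)$ hypotheses whose pairwise areas determine that part completely.

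The closest precedents lie outside statistics. Cooper, Král' and Martins [7] proved that every graphon is a subgraphon of one determined by finitely many subgraph densities. Hochman [8] realized effectively closed symbolic systems by means of finitely many local rules. In quantum theory, every finite-dimensional pure bipartite entangled state can be certified by finitely many correlations [9]. In information theory, Li studied the first-order theory of independence [10] and proved that conditional information inequalities are undecidable [11], and universality results for linear images of entropy cones appear in [12]. Those works concern joint laws of many random variables. Here, the only data are the areas of simple binary tests on a single observation space, and entire continuous models are determined.

As for areas, comparing two ROC areas over all population mixtures is coNP-hard [13]. On the other hand, the mixed areas of finitely many planar convex sets are always attained by polygons [14]. The phenomenon found here relies on the fact that the regions come from measures on a common space, whose likelihood ratios are linked by the chain rule.

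As in [4], the text is divided into consecutively numbered items.

Section 2 fixes notation and expresses the NP-divergence through a Hilbert norm of the spectrum.

Section 3 states the main theorem and its consequences.

Section 4 shows that finitely many areas can force two pairs to be equivalent, and more generally can impose linear equations on spectra.

Section 5 uses those equations to run programs on the value of a likelihood ratio, thereby confining it to a prescribed set.

Section 6 passes from one likelihood ratio to several.

Section 7 passes from ranges to distributions and completes the proof.

## 2. Preliminaries

**1.** A *model of size $k$* is a tuple $(P_1,\dots,P_k)$ of probability measures on a common measurable space. Lowercase letters denote densities with respect to a measure dominating all the measures under consideration. Relations between densities are understood almost everywhere.

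The *standard measure* of the model is the law of

$$\frac{(p_1,\dots,p_k)}{p_1+\dots+p_k}\quad\text{under}\quad \frac1k\sum_{i=1}^kP_i. \tag{2.1}$$

The set $\mathbb M_k$ of standard measures consists of all probability measures on the simplex with mean $(1/k,\dots,1/k)$. It is compact in the weak topology, which is the topology of Le Cam's distance [15].

Two models are *equivalent* if they have the same standard measure. This holds if and only if they give the same value to $\int\varphi(p_1,\dots,p_k)$ for every nonnegative Borel function $\varphi$ that is positively homogeneous of degree one. On standard spaces this is Blackwell equivalence [2], and for $k=2$ it is equality of the relative information spectra [4, Items 40–41]. We identify classes of models with subsets of $\mathbb M_k$.

**2.** We encode the relative information spectrum of $(P,Q)$ by the measure

$$\mu_{P,Q}(A)=Q(p/q\in A),\qquad A\subset(0,\infty), \tag{2.2}$$

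and call it simply the *spectrum*. A measure on $(0,\infty)$ is a spectrum if and only if its mass and its first moment are at most 1. For sufficiency, take $dQ=d\mu$ and $dP=x\,d\mu$, and put the missing masses on two separate points. In particular, $\mu_{P,P}=\delta_1$, and $\mu_{P,Q}=0$ if and only if $P\perp Q$.

The image of $\mu$ under $x\mapsto\gamma x$ is denoted by $\mathsf D_\gamma\mu$. Pairs $(P_i,Q_i)$ are *separated* if the measures $P_i+Q_i$ are mutually singular. For separated pairs and positive probability vectors $\alpha,\beta$,

$$\mu_{\sum\alpha_iP_i,\,\sum\beta_iQ_i}=\sum_i\beta_i\,\mathsf D_{\alpha_i/\beta_i}\,\mu_{P_i,Q_i}. \tag{2.3}$$

**3.** On the linear span of the spectra, define

$$\langle\mu,\nu\rangle=\iint\min\{x,y\}\,d\mu(x)\,d\nu(y)=\int_0^\infty\mu((z,\infty))\,\nu((z,\infty))\,dz. \tag{2.4}$$

The second expression shows that this is an inner product. From (1.1),

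$$1-\tfrac12S(P\,\|\,Q)=\iint\min\{p(a)q(b),\,p(b)q(a)\}=\|\mu_{P,Q}\|^2. \tag{2.5}$$

An equivalent formula for the area under the ROC curve appears in [16]. Prescribing an NP-divergence is therefore the same as prescribing the norm of a spectrum.

**4.** For every spectrum $\mu$ there is $y\in[1/9,4/9]$ such that

$$\left\|\tfrac14\mu+\tfrac34\delta_y\right\|=\tfrac12. \tag{2.6}$$

Indeed, $\|\mu\|\le1$, $\|\delta_y\|=\sqrt y$ and $\langle\mu,\delta_y\rangle\ge0$. Hence the left side, which is continuous in $y$, is at most $1/2$ at $y=1/9$ and at least $1/2$ at $y=4/9$.

**5.** We use computability on the following spaces: compact boxes with rational vertices, $\{0,1\}^{\mathbb N}$, the probability measures on such a box, and finite products of these. Their *basic open sets* are, respectively, rational open boxes, cylinders, finite intersections of sets $\{\sigma:\int f\,d\sigma>0\}$ with $f$ a rational polynomial, and products of these.

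A set is *effectively closed* if an algorithm lists basic open sets whose union is its complement. A map is *computable* if, given a basic open set, an algorithm lists basic open sets whose union is its preimage. All these spaces are effectively compact, which has two standard consequences (see, e.g., [17]):

- Effectively closed sets are preserved by finite unions, intersections and products, and by images and preimages under computable maps.
- Given an effectively closed set $K$ and a computable real function $F$, an algorithm halts if and only if $F>0$ on $K$.

The set $\mathbb M_k$ is effectively closed among the probability measures on $[0,1]^k$. A model is *computable* if an algorithm gives the moments of its standard measure to any precision. It then forms an effectively closed singleton. An example is $(\mathcal N(0,1),\mathcal N(1,1))$.

## 3. Specifications

**6.** **Definition 1.** *A* specification *is a finite list of equations*

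$$S(P_i\,\|\,P_j)=s_{ij} \tag{3.1}$$

*for an unknown model $(P_1,\dots,P_m)$ on an arbitrary space. Not every pair need appear in the list. The specification is* rational *if all the $s_{ij}$ are rational. For $k\le m$, the class that it* defines *in $\mathbb M_k$ consists of the models $(P_1,\dots,P_k)$ obtained from its solutions. The other $m-k$ measures are* auxiliary.

**7.** The following is the main result.

**Theorem 1.**

*(a) A class $\mathcal C\subset\mathbb M_k$ is defined by a specification if and only if it is closed. It is defined by a rational specification if and only if it is effectively closed.*

*(b) There is an absolute constant $C_0$ with the following property. For each $k$ there is a specification with at most $C_0k$ measures and $C_0k$ equations, all of whose values are fixed rationals except for one value $s$. It defines every closed class in $\mathbb M_k$ for some $s\in[0,2]$, and every effectively closed class for some $s\in\{2^{-n}:n\ge1\}$.*

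**8.** The necessity in (a) is elementary. If $\sigma$ is the standard measure of $(P_1,\dots,P_m)$, then

$$S(P_i\,\|\,P_j)=m^2\iint|x_iy_j-x_jy_i|\,d\sigma(x)\,d\sigma(y). \tag{3.2}$$

With $z=x_1+\dots+x_k$, the standard measure $\sigma'$ of $(P_1,\dots,P_k)$ satisfies

$$\int f\,d\sigma'=\frac mk\int z\,f\!\left(\frac{x_1}z,\dots,\frac{x_k}z\right)d\sigma(x), \tag{3.3}$$

where the integrand is extended continuously by 0 at $z=0$. Both (3.2) and $\sigma\mapsto\sigma'$ are continuous and computable. The claim follows from compactness and Item 5. The rest of Theorem 1 is proved in Sections 4–7.

**9.** **Corollary 1.**

*(a) Every model $\mathbf P$ of size $k$ is equivalent to the first $k$ members of a model of size $m\le C_0k$ whose matrix of NP-divergences determines $\mathbf P$: In any model with the same matrix, the first $k$ members are equivalent to $\mathbf P$. If the matrices of a sequence of models converge to this matrix, their first $k$ members converge to $\mathbf P$ in Le Cam's distance. If $\mathbf P$ is computable, it is also defined by a rational specification.*

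*(b) For every computable $F:\mathbb M_k\to[0,2]$, some rational specification places no restriction on $(P_1,\dots,P_k)$ and forces $S(P_{k+1}\,\|\,P_{k+2})=F(P_1,\dots,P_k)$.*

*(c) The joint ranges of $d$ NP-divergences over the solutions of a specification are exactly the closed subsets of $[0,2]^d$. For rational specifications, they are exactly the effectively closed subsets.*

*(d) No algorithm decides whether a rational specification has a solution, even if the number of measures and all the values but one are fixed.*

*Proof.* For (a), define $\{\mathbf P\}$ by Theorem 1 and take any solution. The convergence follows from the compactness of $\mathbb M_m$ and Item 8.

For (b), apply Theorem 1 to the class of models of size $k+2$ that satisfy the stated equation.

For (c), given $A\subset[0,2]^d$, apply it to the models of size $2d$ with $(S(P_{2i-1}\,\|\,P_{2i}))_{i\le d}\in A$. Every point of $A$ is attained, since binary pairs give all values in $[0,2]$. The converse follows from Item 8.

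For (d), let a class be empty if a given Turing machine halts, and all of $\mathbb M_2$ otherwise. It is effectively closed, and Item 28 computes the corresponding $s=2^{-n}$ from the machine. □

For example, $F$ in (b) may be the squared Hellinger distance, or the minimum error probability for $k$ equally likely hypotheses.

**10.** For contrast, we record what the usual Carathéodory argument gives for other measures of discrepancy.

**Theorem 2.** *Fix a model and finitely many quantities, each of which is an $f$-divergence, a Rényi divergence of order in $(0,\infty)$, or the Chernoff information between two of its members. If all of them are finite, some model on a finite alphabet gives them the same values.*

*Proof.* By Richter's theorem [18], the integrals of finitely many integrable functions under a probability measure are reproduced by a finitely supported probability measure, carried by any prescribed set of full measure. Apply it to the standard measure, including the coordinates among the functions. Each $f$-divergence or Rényi divergence is determined by one further integral.

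Chernoff information is determined by the minimum on $[0,1]$ of the convex function $H(\alpha)=\int_{pq>0}p^\alpha q^{1-\alpha}$. It suffices to match $H$ and its derivative at a minimizer. The derivative is given by an absolutely convergent integral even at an endpoint. For instance, if the minimizer is 0, the derivative is nonnegative and $q\log^+(p/q)\le p$. □

Thus, those quantities cannot determine any model whose standard measure has infinite support, regardless of the number of auxiliary measures.

**11.** From now on, a relation among probability measures is called *definable* if the class of models satisfying it is defined by a rational specification. The next lemma allows definitions to be combined.

**Lemma 1.** *Let $\mathbf P_I$ be a subtuple of a model $\mathbf P$, and let $(\mathbf P',\mathbf R')$ be a model with $\mathbf P'$ equivalent to $\mathbf P_I$. There is a model $(\mathbf P'',\mathbf R'')$ such that $\mathbf P''$ is equivalent to $\mathbf P$ and $(\mathbf P''_I,\mathbf R'')$ is equivalent to $(\mathbf P',\mathbf R')$.*

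*Proof.* Let $Q$ and $Q'$ be the averages of $\mathbf P_I$ and $\mathbf P'$. Consider the law of $\mathbf p/q$ under $Q$ and the law of $(\mathbf p',\mathbf r')/q'$ under $Q'$. These are laws on Euclidean spaces with a common marginal, namely that of $\mathbf p_I/q$. Couple them so that the coordinates in this marginal coincide.

Give each new measure its own coordinate as its density with respect to the coupling. Then adjoin a disjoint copy of $\{q=0\}$ carrying the remaining parts of $\mathbf P$, and a disjoint copy of $\{q'=0\}$ carrying the remaining parts of $\mathbf R'$. The integrals of homogeneous functions in Item 1 are preserved for both models. □

Apply Lemma 1 once for each relation in a finite list. It follows that any statement of the form

> *there exist auxiliary measures such that finitely many given definable relations hold*

is definable. Here and below, existence is understood after passing to an equivalent model. In particular, we may adjoin independent randomization, new points, and auxiliary pairs with any desired spectra.

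When an auxiliary measure is described by a density with integral less than 1, its missing mass is placed on a new point of its own, unless stated otherwise.

## 4. Equivalent pairs

**12.** **Lemma 2.** *For a positive rational probability vector $\lambda$, the relation "the $P_i$ are mutually singular and $R=\sum\lambda_iP_i$" is definable.*

*Proof.* Require $\|\mu_{P_i,P_j}\|^2=0$ for $i\ne j$, and $\|\mu_{R,P_i}\|^2=\lambda_i$. These equations hold for the stated mixture.

Conversely, the first set of equations gives a partition $(A_i)$ with $P_i(A_i)=1$. By (2.5),

$$\lambda_i=\iint_{A_i\times A_i}\min\{r(a)p_i(b),\,r(b)p_i(a)\}\le R(A_i). \tag{4.1}$$

Both sides sum to 1, so equality holds for every $i$. Therefore $r(a)p_i(b)=r(b)p_i(a)$ on $A_i\times A_i$. Integrating over $b$ gives $r=\lambda_ip_i$ on $A_i$. □

**13.** **Lemma 3.** *Every equation*

$$\sum_i\theta_i\,\mathsf D_{\gamma_i}\mu_i=\sum_j\theta'_j\,\mathsf D_{\gamma'_j}\mu'_j \tag{4.2}$$

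*between spectra, with finitely many terms and positive rational parameters, is definable. The spectra may be repeated, and may include $0$ and $\delta_1$.*

*Proof.* Start with the equation $\mu=\mu'$ for two separated pairs. Introduce a third pair, separated from both, with spectrum $\nu$. By Lemma 2 and (2.3), we can form pairs with spectra

$$\tfrac14\mu+\tfrac34\nu,\qquad \tfrac14\mu'+\tfrac34\nu,\qquad \tfrac18\mu+\tfrac18\mu'+\tfrac34\nu. \tag{4.3}$$

Require all three to have norm $1/2$. Since the third is the midpoint of the first two, the parallelogram law gives $\mu=\mu'$. Conversely, if $\mu=\mu'$, Item 4 supplies $\nu$. Two arbitrary pairs can be compared with a common auxiliary pair separated from both. Thus, equivalence of pairs is definable.

For (4.2), choose a rational $\kappa>0$ such that $\kappa\sum\theta_i<1$ and $\kappa\sum\theta_i\gamma_i<1$, and likewise on the right side. Take separated equivalent copies of the pairs on the left side, one for each term. Mix them as in (2.3), with $\alpha_i=\kappa\theta_i\gamma_i$ and $\beta_i=\kappa\theta_i$, and give the remaining weights to one more separated pair with spectrum 0. The resulting spectrum is $\kappa$ times the left side. Do the same on the right side, and require the two resulting pairs to be equivalent. □

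**14.** **Lemma 4.** *For rational $\gamma>0$, the relation $p\ge\gamma q$ is definable.*

*Proof.* With $\mu=\mu_{P,Q}$, the relation says that $\mu([\gamma,\infty))=1$. Replacing $(\mu,\gamma)$ by $(\mathsf D_\kappa\mu,\kappa\gamma)$ for a small rational $\kappa$, we may assume $\gamma\le1/9$. Require spectra $\nu,\eta$ such that

$$\eta=\tfrac14\mu+\tfrac34\nu,\qquad\|\eta\|^2=\tfrac14,\qquad\left\|\tfrac12\eta+\tfrac12\delta_\gamma\right\|^2=\tfrac1{16}+\tfrac34\gamma. \tag{4.4}$$

Given the second equation, the third says that $\int\min\{x,\gamma\}\,d\eta=\gamma$. Since spectra have mass at most 1, this holds if and only if both $\mu$ and $\nu$ give mass 1 to $[\gamma,\infty)$. If $\mu$ does so, Item 4 supplies $\nu$. □

## 5. The range of a likelihood ratio

**15.** We write $P/Q\in A$ if $\mu_{P,Q}$ is concentrated on $A$, that is, if $p/q\in A$ *wherever both densities are positive*. A relatively closed set $A\subset(0,\infty)$ is *admissible* if this relation is definable.

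Admissible sets are preserved by the following operations:

- finite intersections;
- finite unions, by means of the equation $\mu=\mu_1+\mu_2$;
- inversion, by exchanging $P$ and $Q$;
- multiplication by a rational $\gamma>0$, because $\mu$ is concentrated on $\gamma A$ if and only if the spectrum $\min\{1,\gamma\}\,\mathsf D_{1/\gamma}\mu$ is concentrated on $A$.

The set $[1/2,\infty)$ is admissible by Lemma 4. Indeed, $\mu$ is concentrated on it if and only if there are spectra $\nu$ and $\eta=\frac12\mu+\nu$ with $\eta([1/2,\infty))=1$. For necessity, take $\nu$ to be a multiple of $\delta_{1/2}$. Hence all closed intervals and half-lines with positive rational endpoints are admissible, including single points.

**16.** A *program* is a finite directed multigraph with an initial vertex $v_0$, in which each edge $e$ is labeled by a pair $(A_e,\gamma_e)$ consisting of an admissible set and a positive rational. From the state $(v,x)$, a run may follow any edge $e:v\to v'$ such that $x\in A_e$, arriving at $(v',\gamma_ex)$.

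**Lemma 5.** *The set of $x>0$ for which a program has an infinite run from $(v_0,x)$ is admissible.*

*Proof.* Let $W_{v,n}$ be the set of $x$ that admit a run of $n$ steps from $(v,x)$. Then $W_{v,0}=(0,\infty)$ and

$$W_{v,n+1}=\bigcup_{e:v\to v'}\left(A_e\cap\gamma_e^{-1}W_{v',n}\right). \tag{5.1}$$

These sets are closed. By König's lemma, $W_v=\bigcap_nW_{v,n}$ is the set of values that admit an infinite run from $v$.

Choose a rational $0<\theta\le1/2$ with $\theta\gamma_e\le1/2$ for all $e$. Given a spectrum $\mu$, require spectra $\mu_e$, concentrated on $A_e$, such that at every vertex

$$\sum_{e\text{ leaving }v}\mu_e=\theta\sum_{e\text{ entering }v}\mathsf D_{\gamma_e}\mu_e+\tfrac12\,1\{v=v_0\}\,\mu. \tag{5.2}$$

This is definable by Lemma 3.

Suppose that (5.2) holds, and denote its common value by $\nu_v$. Assume that every $\nu_v$ is concentrated on $W_{v,n}$. For $e:v\to v'$, the inequality $\theta\mathsf D_{\gamma_e}\mu_e\le\nu_{v'}$ shows that $\mu_e$ is concentrated on $A_e\cap\gamma_e^{-1}W_{v',n}$. Hence every $\nu_v$ is concentrated on $W_{v,n+1}$. By induction, and since $\mu\le2\nu_{v_0}$, the spectrum $\mu$ is concentrated on $W_{v_0}$.

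Conversely, let $\mu$ be concentrated on $W_{v_0}$. Order the edges, and let each run always take the first edge from which it can continue forever. Restrict $\mu$ to the starting values whose run takes $e$ at step $n\ge0$. Let $\mu_{e,n}$ be the image of this restriction under the map giving the value just before that step. Then

$$\mu_e=\tfrac12\sum_{n\ge0}\theta^n\mu_{e,n}$$

solves (5.2). Its mass and first moment are at most $\frac12\sum_{n\ge0}2^{-n}=1$, so it is a spectrum. □

**17.** Throughout the rest of the paper,

$$G=\{2^i3^j5^l:i,j,l\ge0\},\qquad B=30^3. \tag{5.3}$$

**Lemma 6.** *Every decidable subset of $G$ is admissible. So is $\bigcup_{\ell\ge0}B^\ell[1,4]$.*

*Proof.* The last set comes from the program with one vertex and the two loops $([B,\infty),1/B)$ and $([1,4],1)$.

For a finite set $\Pi$ of primes, let $G_\Pi$ be the set of positive integers whose prime factors all belong to $\Pi$. It comes from the program with one vertex, the loop $(\{1\},1)$, and the loops $([\pi,\infty),1/\pi)$ for $\pi\in\Pi$.

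For every decidable set of triples of nonnegative integers, there is a register machine that runs forever exactly on that set [19]. The machine starts with the triple in its first three registers and zeros in the others. Each instruction increments a register, or decrements it and branches if it was already zero, or halts.

Following Minsky, store the registers as the exponents of distinct primes $2,3,5,\dots$, forming a set $\Pi$. An increment becomes an edge $(G_\Pi,\pi)$. A conditional decrement becomes the two edges $(\pi G_\Pi,1/\pi)$ and $(G_{\Pi\setminus\{\pi\}},1)$. No edge leaves a halting instruction. Apply Lemma 5 and intersect with $G$. □

**18.** To impose infinitely many conditions on a continuous likelihood ratio, we select one condition at random. The essential point is that the independence of the selection can be enforced.

The spectrum

$$\Lambda=\sum_{\ell\ge1}2^{-\ell}\delta_{B^{-\ell}} \tag{5.4}$$

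is the only solution of $\Lambda=\frac12\mathsf D_{1/B}(\delta_1+\Lambda)$. Suppose that $U/Q\in[1/9,2]$. Call $T$ a *selector* for $(U,Q)$ if

$$\mu_{T,Q}=\Lambda,\qquad\mu_{U,T}=\frac1{2B}\,\mathsf D_B(\mu_{U,Q}+\mu_{U,T}). \tag{5.5}$$

This relation is definable.

**Lemma 7.** *If $T$ is a selector, then, under $Q$, $t/q=B^{-L}$, where $Q(L=\ell)=2^{-\ell}$ for $\ell\ge1$ and $L$ is independent of $X=u/q$. Conversely, adjoining such an independent $L$ and setting $t=B^{-L}q$ produces a selector.*

*Proof.* The first equation in (5.5) gives the law of $L$. With $\xi=\mu_{U,Q}$, iteration shows that the second is equivalent to

$$\mu_{U,T}=\sum_{\ell\ge1}(2B)^{-\ell}\,\mathsf D_{B^\ell}\xi. \tag{5.6}$$

Let $\xi_\ell(A)=Q(X\in A,L=\ell)$ for $A\subset(0,\infty)$. The set $\{q>0\}$ contributes $\sum_\ell B^{-\ell}\mathsf D_{B^\ell}\xi_\ell$ to $\mu_{U,T}$. The intervals $B^\ell[1/9,2]$ are disjoint, so (5.6) gives $\xi_\ell\le2^{-\ell}\xi$. Both sides sum to $\xi$. Equality therefore holds for every $\ell$, which proves independence.

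In the converse construction, only $\{q>0\}$ contributes to $\mu_{U,T}$, and (5.6) holds. □

**19.** **Theorem 3.** *Every effectively closed subset of a compact rational interval in $(0,\infty)$ is admissible.*

*Proof.* By Item 15, it suffices to consider $A\subset[1,2]$. There are computable sequences of rationals $1/2\le\alpha_\ell\le\beta_\ell\le4$ such that

$$A=[1,2]\setminus\bigcup_{\ell\ge1}(\alpha_\ell,\beta_\ell),\qquad B^\ell/\alpha_\ell\in G,\quad B^\ell/\beta_\ell\in G. \tag{5.7}$$

To see this, note that the multiplicative group generated by $2,3,5$ is dense in $(0,\infty)$. The complement of $A$ can therefore be listed using intervals with endpoints in that group. Each such interval satisfies the last two conditions in (5.7) for all large $\ell$. Postpone it until it does, and fill the unused positions with $\alpha_\ell=\beta_\ell=1$.

Let $E_\ell=\{\alpha_\ell/4,\beta_\ell\}\subset[1/8,4]$. For $x\in[1,2]$,

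$$x\notin(\alpha_\ell,\beta_\ell)\iff x/c\in[1,4]\text{ for some }c\in E_\ell. \tag{5.8}$$

The set $E=\{B^\ell/c:\ell\ge1,\ c\in E_\ell\}$ is contained in $G$. It is decidable because its elements of level $\ell$ are at least $B^\ell/4$.

Require $U/Q\in[1,2]$, a selector $T$ for $(U,Q)$, and a measure $R$ such that

$$t/8\le r\le4t,\qquad Q/R\in E,\qquad U/R\in\bigcup_{\ell\ge0}B^\ell[1,4]. \tag{5.9}$$

These requirements are definable by Lemmas 4 and 6.

Suppose that they hold. On $\{q>0\}$, put $c=r/t\in[1/8,4]$. Then $q/r=B^L/c\in E$. Since $B>32$, it follows that $c\in E_L$. Where $X=u/q$ is positive, $u/r=B^LX/c$ with $X/c\in[1/4,16]$, so the last requirement gives $X/c\in[1,4]$. By (5.8), $X\notin(\alpha_L,\beta_L)$ almost surely. Since $L$ is independent of $X$ and takes every positive integer value with positive probability, $X$ avoids all these intervals. Hence $U/Q\in A$.

Conversely, let $U/Q\in A$, and construct $T$ as in Lemma 7. Choose $c\in E_L$ according to (5.8) where $X>0$, and take $c=\beta_L$ elsewhere. Set $r=ct$. The missing masses of $T$ and $R$ both lie in $[1/2,1]$. Placing them on the *same* new point gives (5.9). □

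## 6. The joint range of several likelihood ratios

**20.** By the chain rule, the relative informations between pairs of measures are differences of their relative informations with respect to a fixed measure. We show that constraints on such differences suffice to describe any effectively closed set. The interleaving of digits used below is in the spirit of Kolmogorov's superposition theorem [20].

For $\omega\in\{0,1\}^{\mathbb N}$ and $j\in\{1,2,3,4\}$, put

$$c_j(\omega)=\sum_{n\ge0}\omega_n2^{-4n-j}, \tag{6.1}$$

and let $C_j$ be the range of $c_j$. Subscripts are read modulo 4. The map

$$(\omega,\omega',\omega'')\mapsto c_j(\omega)+c_{j+2}(\omega')-c_{j+1}(\omega'') \tag{6.2}$$

is injective. Indeed, after adding $\max C_{j+1}$, we obtain a binary expansion that interleaves $\omega$, $\omega'$, the complement of $\omega''$, and a sequence of zeros. A number has at most one binary expansion with infinitely many zeros.

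Split $\omega$ into $4d$ subsequences $\omega^{ij}$ by residue classes, and put

$$g_{ij}(\omega)=c_j(\omega^{ij}),\qquad g_i=\sum_{j=1}^4g_{ij},\qquad 1\le i\le d.$$

The computable map $g=(g_1,\dots,g_d)$ is onto $[0,1]^d$.

Let $K\subset[0,1]^d$ be effectively closed. Given reals $z_1,\dots,z_d$, consider reals $z_{ij},w_{ij}$, $0\le j\le4$, where $z_{i0}=0$, $z_{i4}=z_i$, and all the $w_{i0}$ are a single unknown $w$. Impose, for $1\le i\le d$ and $1\le j\le4$,

$$\begin{aligned}
w&\in c_2(g^{-1}(K)),\\
z_{ij}-z_{i,j-1}&\in C_j,\\
w_{ij}-z_{ij}&\in C_{j+2},\\
w_{ij}-w_{i,j-1}&\in(g_{ij}+c_{j+2}-c_{j+1})(\{0,1\}^{\mathbb N}).
\end{aligned} \tag{6.3}$$

All the sets on the right are effectively closed by Item 5.

**Lemma 8.** *The system (6.3) has a solution if and only if $(z_1,\dots,z_d)\in K$. In that case, it has a solution with values in $[0,2]$ that is a Borel function of $(z_1,\dots,z_d)$.*

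*Proof.* In any solution, $w=c_2(\omega)$ for some $\omega$ with $g(\omega)\in K$. Suppose that $w_{i,j-1}-z_{i,j-1}=c_{j+1}(\omega)$, as is the case for $j=1$. Then

$$w_{ij}-w_{i,j-1}=(z_{ij}-z_{i,j-1})+(w_{ij}-z_{ij})-c_{j+1}(\omega).$$

By (6.3), this also equals $g_{ij}(\omega')+c_{j+2}(\omega')-c_{j+1}(\omega')$ for some $\omega'$. The injectivity of (6.2) gives $\omega'=\omega$ and

$$z_{ij}-z_{i,j-1}=g_{ij}(\omega),\qquad w_{ij}-z_{ij}=c_{j+2}(\omega). \tag{6.4}$$

By induction on $j$, we obtain $z_i=g_i(\omega)$.

Conversely, binary expansions of the $z_i$ give a Borel choice of $\omega$ with $g(\omega)=(z_1,\dots,z_d)$. Then $w=c_2(\omega)$ and (6.4) define a solution. □

**21.** **Lemma 9.** *Let $M\ge2$ be an integer and let $K\subset[1/M,M]^d$ be effectively closed. The relation*

$$(r_1/q,\dots,r_d/q)\in K\quad Q\text{-almost surely} \tag{6.5}$$

*is definable.*

*Proof.* Write $r_i/q=M^{2z_i-1}$, which transforms $K$ into an effectively closed subset of $[0,1]^d$, and form (6.3) for that set. Represent each further unknown $z$ in (6.3) by an auxiliary measure whose density ratio to $Q$ is $M^{2z-4}$. The constant 0 is represented by $Q$ itself. Require all the densities to be at least $M^{-4}q$, so that all the unknowns are finite $Q$-almost surely.

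Each constraint in (6.3) now says that the ratio of two densities belongs to an effectively closed compact subset of $(0,\infty)$. Impose it by Theorem 3. Lemma 8 then gives (6.5).

Conversely, assume (6.5). Lemma 8 defines the auxiliary densities on $\{q>0\}$, where they lie between $M^{-4}q$ and $q$. Let them vanish on $\{q=0\}$, and put their missing masses on distinct new points. Every ratio constraint involves an auxiliary measure, so it is vacuous outside $\{q>0\}$. □

**22.** Likelihood ratios may be arbitrarily small. To record their order of magnitude by a bounded ratio, we use a computable sequence of *distinct* rationals $\tau_0,\tau_1,\dots$ such that

$$1<\tau_n<2^{1/(n+1)},\qquad B^{n+1}\tau_n\in G. \tag{6.6}$$

To construct it, let $h=3(n+1)$. The $(h+1)^3$ elements of $G$ whose exponents are at most $h$ lie in $[1,2^{5h})$. Divide this range into $5h(n+1)$ half-open intervals, each with endpoint ratio $2^{1/(n+1)}$. One of them contains more than $9(n+1)/5$ of the elements, and hence at least $n+2$. Dividing these by the smallest gives at least $n+1$ numbers that satisfy (6.6). Choose one that differs from $\tau_0,\dots,\tau_{n-1}$.

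Set $\tau_\infty=1$ and $B^{-\infty}=0$. The set $\{(B^{-n},\tau_n):0\le n\le\infty\}$ is effectively closed.

**23.** For $K\subset[0,M]^d$, let $K^\downarrow$ be the set of points obtained from points of $K$ by replacing any number of coordinates, possibly none, with 0.

**Theorem 4.** *If $M$ is a positive integer and $K\subset[0,M]^d$ is effectively closed, then the relation*

$$(r_1/q,\dots,r_d/q)\in K^\downarrow\quad Q\text{-almost surely} \tag{6.7}$$

*is definable.*

*Proof.* Let $K^*$ consist of the vectors $(x_i/2,\ \tau_{n_i}x_i/2)_{i\le d}$ such that

$$x_i\in[1/B,1],\qquad0\le n_i\le\infty,\qquad(MB^{-n_i}x_i)_{i\le d}\in K. \tag{6.8}$$

It is an effectively closed subset of $[1/(2B),1]^{2d}$. By Lemma 9, we can require auxiliary measures $R_i',R_i''$ with $(r_i'/q,\,r_i''/q)_{i\le d}\in K^*$, $Q$-almost surely. By Lemma 6 and rational scaling, we can also require

$$R_i'/R_i\in\left\{\frac{B^n}{2M}:0\le n<\infty\right\},\qquad R_i''/R_i\in\left\{\frac{B^n\tau_n}{2M}:0\le n<\infty\right\}. \tag{6.9}$$

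Consider a point where $q>0$, and take the corresponding $x_i,n_i$ from (6.8). If $r_i>0$, then (6.9) gives finite $n,n'$ with

$$r_i'/r_i=B^n/(2M),\qquad B^n\tau_{n_i}=B^{n'}\tau_{n'}.$$

The $\tau$'s are distinct and lie in $[1,2]$, so $n=n'=n_i$. Thus $r_i/q=MB^{-n_i}x_i$ whenever $r_i>0$, which proves (6.7).

Conversely, assume (6.7). At each point with $q>0$, select the lexicographically least element of $K$ that agrees with the nonzero coordinates of $(r_i/q)$. This selection is Borel. Write it in the form (6.8), using the least possible $n_i$ for a positive coordinate and $(n_i,x_i)=(\infty,1)$ for a zero coordinate. The densities $r_i'=x_iq/2$ and $r_i''=\tau_{n_i}x_iq/2$ are at most $q$ and satisfy all the requirements. □

## 7. Spectra and models

**24.** We first impose infinitely many linear inequalities on a spectrum.

**Lemma 10.** *Let $f_1,f_2,\dots$ be a computable sequence of rational polynomials that map $[1/9,1]$ into $[1/2,3/2]$. The following relation is definable: $\eta=\mu_{U,Q}$ is a probability measure on $[1/9,1]$ and*

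$$\int f_\ell\,d\eta\ge1\quad\text{for all }\ell\ge1. \tag{7.1}$$

*Proof.* Let $K$ consist of the points

$$(x,\ B^{-\ell},\ y,\ B^{-\ell}y),\qquad x\in[1/9,1],\quad y\in[1/3,3/2],\quad1\le\ell\le\infty,$$

subject to $y\le f_\ell(x)$ when $\ell$ is finite. This set is effectively closed.

Require $u\ge q/9$ and $U/Q\in[1/9,1]$. Require also a selector $T$ for $(U,Q)$, and measures $R,R'$ such that

$$q/3\le r\le2q,\qquad\mu_{R',R}=\Lambda,\qquad(u,t,r,r')/q\in K^\downarrow\quad Q\text{-almost surely}. \tag{7.2}$$

Under these requirements, $R$ and $Q$ are mutually absolutely continuous. Since $\Lambda$ has mass 1, all four densities $u,t,r,r'$ are positive $Q$-almost surely. The vector in (7.2) therefore belongs to $K$. With $X$ and $L$ as in Lemma 7, this gives $r\le f_L(X)q$ and $r'/r=B^{-L}$. Consequently,

$$2^{-\ell}=R(L=\ell)\le\mathbb E_Q\left[f_\ell(X)1\{L=\ell\}\right]=2^{-\ell}\int f_\ell\,d\eta. \tag{7.3}$$

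The first equality follows from $\mu_{R',R}=\Lambda$, and the last from independence.

Conversely, given (7.1), construct $T$ as in Lemma 7 and set

$$r=\frac{f_L(X)}{\int f_L\,d\eta}\,q,\qquad r'=B^{-L}r.$$

Then $R(L=\ell)=2^{-\ell}$ for every $\ell$, and $1/3\le r/q\le f_L(X)$. Hence (7.2) holds. □

**25.** The conditions in Lemma 10 describe convex sets. One more NP-divergence removes this restriction, because prescribing it places the spectrum on a sphere.

**Theorem 5.** *If $\mathcal D$ is an effectively closed set of probability measures on $[1/2,1]$, the relation $\mu_{U,Q}\in\mathcal D$ is definable.*

*Proof.* Let $\mathcal D'$ be the set of measures $\frac14\xi+\frac34\nu$ of norm $1/2$, where $\xi\in\mathcal D$ and $\nu$ is a probability measure on $[1/9,4/9]$. It is effectively closed. By Item 5, we can list all rational polynomials $f$ such that

$$\tfrac12<f<\tfrac32\text{ on }[1/9,1],\qquad\int f\,d\eta'>1\text{ for all }\eta'\in\mathcal D'. \tag{7.4}$$

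The list contains $f=5/4$, so it can be arranged as a computable sequence $(f_\ell)$.

We claim that a probability measure $\eta$ on $[1/9,1]$ belongs to $\mathcal D'$ if and only if $\|\eta\|=1/2$ and (7.1) holds. Necessity is clear. Suppose that $\|\eta\|=1/2$ and $\eta\notin\mathcal D'$. The continuous function $h(x)=\frac14-\langle\eta,\delta_x\rangle$ satisfies

$$\int h\,d\eta=0,\qquad\int h\,d\eta'=\tfrac12\|\eta-\eta'\|^2>0\quad\text{for }\eta'\in\mathcal D'. \tag{7.5}$$

By compactness, there is $c>0$ such that $\int h\,d\eta'\ge2c$ on $\mathcal D'$. For small $\epsilon>0$, any rational polynomial sufficiently close to $1+\epsilon(h-c)$ satisfies (7.4) and has $\eta$-integral less than 1. This proves the claim. By Lemma 10, membership in $\mathcal D'$ is definable.

Finally, a spectrum $\xi$ belongs to $\mathcal D$ if and only if it is concentrated on $[1/2,1]$ and $\frac14\xi+\frac34\nu\in\mathcal D'$ for some spectrum $\nu$ concentrated on $[1/9,4/9]$. Necessity follows from Item 4. Sufficiency follows by restricting to $[1/2,1]$, since the two intervals are disjoint. □

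**26.** A space-filling curve encodes an entire model in one spectrum. Fix a computable surjection $\Phi:[1/2,1]\to[0,1]^k$, such as a Hilbert curve, and let $K_i$ be the graph of $k\Phi_i$. For $1\le i\le k$, consider the relation on $(Q,U,P_i)$

$$\mathcal R_i:\qquad p_i\le kq,\qquad(u/q,\ p_i/q)\in K_i^\downarrow\quad Q\text{-almost surely}. \tag{7.6}$$

It is definable by Lemma 4 and Theorem 4. The image of a measure $\xi$ under $\Phi$ is denoted by $\Phi_*\xi$.

**Lemma 11.** *Suppose that $\xi=\mu_{U,Q}$ is a probability measure on $[1/2,1]$, that $\Phi_*\xi\in\mathbb M_k$, and that $\mathcal R_1,\dots,\mathcal R_k$ hold. Then $(P_1,\dots,P_k)$ has standard measure $\Phi_*\xi$. Every model of size $k$ admits auxiliary measures $Q,U$ that satisfy these assumptions.*

*Proof.* Let $X=u/q$, which is positive $Q$-almost surely. By (7.6), $P_i\ll Q$ and $p_i/q\le k\Phi_i(X)$. Both sides of this inequality have $Q$-mean 1, so they are equal almost surely. Since $\sum_i\Phi_i(X)=1$, the measure $Q$ is the average of the $P_i$, and the vector in (2.1) is $\Phi(X)$.

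For the last assertion, let $Q$ be the average of the $P_i$, let $X$ be the smallest preimage under $\Phi$ of the vector in (2.1), and set $u=Xq$. □

**27.** *Proof of the rational case of Theorem 1-(a).* If $\mathcal C\subset\mathbb M_k$ is effectively closed, so is $\mathcal D=\{\xi:\Phi_*\xi\in\mathcal C\}$. By Theorem 5 and Lemma 11, the requirements $\mu_{U,Q}\in\mathcal D$ and $\mathcal R_1,\dots,\mathcal R_k$ define $\mathcal C$. □

**28.** *Proof of the remainder of Theorem 1.* List the basic open sets of $\mathbb M_k$ as $O_1,O_2,\dots$. Let $\mathcal E_n$ be the complement of the union of those listed by the $n$th algorithm. Define a set $\mathcal U\subset[0,2]\times\mathbb M_k$ through its sections:

$$\mathcal U_s=\begin{cases}
\mathbb M_k,&s=0;\\
\mathcal E_n,&s=2^{-n},\ n\ge1;\\
\mathbb M_k\setminus\bigcup_{n:\,\omega_n=1}O_n,&s=1+\sum_{n\ge1}\omega_n3^{-n},\ \omega_n\in\{0,1\};\\
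\emptyset,&\text{otherwise}.
\end{cases} \tag{7.7}$$

The values of $s$ in the first three cases form an effectively closed set. For each nonzero value in it, the index $n$, or any given digit $\omega_n$, can be read from a sufficiently accurate approximation to $s$. Hence $\mathcal U$ is effectively closed. Every closed class is one of its sections, and every effectively closed class is a section at some $2^{-n}$.

By Item 27, the relation

$$(P_1,\dots,P_k)\in\mathcal U_{S(P'\|P'')} \tag{7.8}$$

on $k+2$ measures is definable. Adding the equation $S(P'\,\|\,P'')=s$ defines $\mathcal U_s$, because any $s\in[0,2]$ is attained by a pair on two new points. This completes (a). It also proves (b), except for the bound on the size.

Applying what has just been proved with $k=3$ and $k=4$ shows that every effectively closed relation on three or four measures has a rational specification of size at most an absolute constant. For general $k$, consider the relation on four measures

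$$\mathcal R_0:\qquad\mu_{U,Q}\text{ is a probability measure on }[1/2,1],\qquad\Phi_*\mu_{U,Q}\in\mathcal U_{S(P'\|P'')}. \tag{7.9}$$

The first condition is definable, and hence effectively closed by Item 8. When it holds, $\mu_{U,Q}$ is the law under $Q$ of $u/q$ clipped to $[1/2,1]$, which is a computable function of the standard measure. Thus $\mathcal R_0$ is effectively closed. So are $\mathcal R_1,\dots,\mathcal R_k$, again by Item 8.

By Lemma 11, these $k+1$ relations together define (7.8). Give each of them a specification of bounded size, and add the equation $S(P'\,\|\,P'')=s$. The resulting specification has $O(k)$ measures and equations. □

## 8. Conclusions

A single area says little about a relative information spectrum. Finitely many areas, taken among the given measures and suitable auxiliary ones, can determine not only the spectrum but any model with finitely many hypotheses, or any closed class of such models. By Theorem 2, finite values of $f$-divergences, Rényi divergences of finite order and Chernoff information lack this property. Two facts account for the difference. The complement of the Neyman-Pearson area is a squared Hilbert norm of the spectrum, so that a few numbers can force two entire spectra to coincide. The chain rule then allows information about pairs to be assembled into information about tuples.

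The construction uses auxiliary measures that are not mutually absolutely continuous, and it leaves many pairwise areas unprescribed. We have not estimated the constant $C_0$, nor the rate of convergence in Corollary 1-(a). It would be interesting to know the least number of probability measures whose matrix of NP-divergences cannot always be reproduced on a finite alphabet.
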